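\documentclass[12pt]{article}
\usepackage{amsfonts,amsthm,amssymb,amsmath}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\RC}{\mathrm{RC}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}

\begin{document}

\title{Limits of integrated risk capital models based on parameter distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fr\"ohlich and Weng asked whether one model of parameter uncertainty can attain the required probability of solvency exactly for each of $m\ge2$ subrisks and for their sum. We answer this for models which draw the unknown parameters from an arbitrary data-dependent distribution and keep the known dependence structure.

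For normal subrisks with known means and a known, nonsingular correlation matrix, no such model is exact at all confidence levels. For independent normal subrisks with known means, variance shares $\lambda_j$ and $n$ observations each, the local asymptotic minimax value of an integrated error, among consistent methods, is $(1-\sum\lambda_j^2)/(4\pi n)$. A single level can be met exactly if $n\ge4$.

For independent normal subrisks with unknown means an exact model exists if $n>m$. If it has to cover in addition one reinsured portfolio ($m=2$) or all partial sums ($m\ge3$), the minimax accuracy of the simulated parameters in truncated $L^p$, $p\ge4$, is of order $n^{-1/4}$ instead of $n^{-1/2}$.
\end{abstract}

\section{Introduction}

An undertaking holds capital against the sum $\bs X_{sum}=\sum_{j=1}^m\bs X_j$ of its subrisks, and it steers its business by the capital figures of the individual $\bs X_j$. All these figures rest on estimated parameters. The usual way to allow for this is a simulation in two steps: first draw a parameter vector from a distribution fitted to the historical data, then draw the losses from the model with that parameter. Posterior, fiducial and bootstrap distributions are examples. We judge such a simulation by the criterion of \cite{gerrard,fw15}.

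\begin{definition}
A risk capital model is \textbf{appropriate} for a loss if, for every $\alpha$, the modelled value-at-risk at level $\alpha$ covers the loss with probability exactly $\alpha$. The probability refers to the loss and the historical data together.
\end{definition}

Fr\"ohlich and Weng \cite{fw} showed by simulation that the standard appropriate models for two independent normal subrisks do not add up to an appropriate model. They repaired the sum by a correction factor which contains the true variance shares $\lambda_j$, and which must therefore be estimated. They left open whether there are modelled subrisks which are appropriate individually and in the sum.

We take ``modelled risk'' in the sense of their two-step algorithm: the unknown parameters are simulated and the known dependence structure is kept. This restriction matters, since for arbitrary joint laws there is a classical solution (Example \ref{ex:known}). The parameter distribution itself may depend on the data in any way and may be randomized. We obtain three main results.

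\begin{itemize}
\item \emph{The true shares cannot be dispensed with.} Consider normal subrisks with known means and a known, nonsingular correlation matrix. A model which is appropriate for the subrisks and their sum must simulate the ratios of the volatilities without error, wherever all subrisks contribute positively to the overall variance. Hence no such model exists (Theorem \ref{thm:rigid}, Corollary \ref{cor:no}). This extends to the multivariate Student and further elliptical distributions. It also extends to independent normal subrisks with unknown means, if the means are simulated as in \cite{fw} and the volatilities are simulated from the residuals.

\item \emph{The unavoidable error has a sharp constant.} For independent normal subrisks with known means and $n$ observations each, we find the local asymptotic minimax error of consistent methods, averaged over the confidence levels (Theorem \ref{thm:const}). One prescribed level can nevertheless be met exactly if $n\ge4$ (Theorem \ref{thm:one}).

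\item \emph{Freely simulated means remove the obstruction, at a price.} For independent normal subrisks with unknown means and $n>m$, we construct a parameter distribution which is appropriate for every portfolio. Its accuracy is of order $n^{-1/4}$, as if there were only $\sqrt n$ observations. In truncated $L^p$, $p\ge4$, this order is optimal. That is already so for exactness at six confidence levels, and for two subrisks, their sum and one reinsured portfolio (Theorems \ref{thm:upper} and \ref{thm:lower}).
\end{itemize}

\section{Preliminaries}

\begin{notation}
As in \cite{fw}, random variables are set in bold. Let $m\ge2$ and
$$\bs X_j=\mu_j+\sigma_j\bs Z_j,\qquad 1\le j\le m,$$
where the joint law of $\bs Z$ is known and $\theta=(\mu,\sigma)\in\mathbb R^m\times(0,\infty)^m$. The data $\bs D$ are independent of $\bs X$. They may include auxiliary random numbers, so that randomized procedures are covered. Unless stated otherwise, the observations are independent samples of sizes $n(j)$ from the subrisks.

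We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, $\bar\Phi=1-\Phi$, and $t_{k,\alpha}$ for the $\alpha$-quantile of Student's distribution with $k$ degrees of freedom.
\end{notation}

A \textbf{method} is a Markov kernel which assigns to the data $D$ a distribution $\mathcal P(D)$ on the parameter space. The modelled subrisks are obtained as follows.
\begin{enumerate}
\item Draw $(\bs\mu^{sim},\bs\sigma^{sim})$ from $\mathcal P(D)$. If the means are known, $\bs\mu^{sim}=\mu$.
\item Put $\bs Y_j=\bs\mu_j^{sim}+\bs\sigma_j^{sim}\bs Z_j'$, where $\bs Z'$ is an independent copy of $\bs Z$.
\end{enumerate}
For a portfolio $w\in\mathbb R^m\setminus\{0\}$, let $\RC_w(\alpha;D)$ be the $\alpha$-quantile of $w^T\bs Y$ given the data. Its error in the probability of solvency is
$$e_w(\alpha)=P_\theta\big(w^T\bs X\le\RC_w(\alpha;\bs D)\big)-\alpha .$$
The subscripts $j$ and $sum$ stand for the $j$-th unit vector and for $(1,\dots,1)$.

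\begin{definition}
A method is \textbf{appropriate for $w$ at level $\alpha$} if $e_w(\alpha)=0$ for all $\theta$. It is \textbf{appropriate for $w$} if this holds for all $\alpha\in(0,1)$.
\end{definition}

The following example collects the closest earlier results.

\begin{example}\label{ex:known}
Let the subrisks be independent and normal. Predicting their sum is then a form of the Behrens--Fisher problem.
\begin{enumerate}
\item Let the means be zero and let $\hat\sigma_j^2$ be the mean square of the $j$-th sample. The inversion method of \cite{fw15} sets $(\bs\sigma_j^{sim})^2=\hat\sigma_j^2/\bs M_j'$ with independent $\bs M_j'\sim\chi^2(n(j))/n(j)$. It is appropriate for each subrisk; see also \cite{gerrard,severini}. Taraldsen \cite{taraldsen} recently proved that the corresponding fiducial interval for a linear combination is always conservative. This explains the sign of the errors in \cite[Table 2]{fw}, but concerns one method.

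\item Linnik and Shalaevskii showed that exact Behrens--Fisher tests based on the sufficient statistics cannot satisfy certain regularity conditions; see \cite{linnik}. This does not exclude rules which are irregular, are randomized or use the whole sample.

\item Such a rule comes from the pairing device of Bartlett and Scheff\'e \cite{scheffe}. Let $n=\min_j n(j)\ge2$ and combine the first $n$ observations of each subrisk into $n$ vectors. Let $\bar x$ be their mean and $S$ their unbiased sample covariance matrix. With $\bs M'\sim\chi^2(n-1)/(n-1)$, let
\begin{equation}\label{eq:pair}
\bs Y\mid\bs M'\ \sim\ N\big(\bar x,\ (1+1/n)S/\bs M'\big).
\end{equation}
The $\alpha$-quantile of $w^T\bs Y$ is $w^T\bar x+t_{n-1,\alpha}\sqrt{(1+1/n)w^TSw}$. This is Student's prediction limit, so it is exact for all $w$ and $\alpha$. However, (\ref{eq:pair}) uses the sample correlations although the true correlations are known to vanish.

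\item For posterior distributions under a smooth fixed prior, the term of order $1/n$ in the error of a predictive quantile is computed in \cite{datta}. Sweeting \cite{sweeting} shows that at most one prior removes it at all levels.
\end{enumerate}
To our knowledge, no lower bound for the integrated problem which covers all parameter distributions has been given before.
\end{example}

\section{The subrisks and their sum when the means are known}\label{sec:known}

In this section $\mu=0$. We assume that there is a known positive definite correlation matrix $\rho$ such that
\begin{equation}\label{eq:ell}
\begin{gathered}
w^T\bs Z\sim\sqrt{w^T\rho w}\;\bs Z_1\quad\text{for all }w,\\
|\bs Z_1|\text{ has a strictly decreasing density on }(0,\infty).
\end{gathered}
\end{equation}
The multivariate normal and Student distributions satisfy (\ref{eq:ell}). The contributions to the overall variance are
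$$\lambda_j=\frac{\sigma_j(\rho\sigma)_j}{\sigma^T\rho\sigma},\qquad\sum_j\lambda_j=1 .$$
For uncorrelated subrisks, $\lambda_j=\sigma_j^2/\sum_k\sigma_k^2$. We average the error over the upper confidence levels, with and without its sign:
$$b_w=2\int_{1/2}^1e_w(\alpha)\,d\alpha,\qquad
\varepsilon_w=2\int_{1/2}^1|e_w(\alpha)|\,d\alpha .$$

\begin{theorem}\label{thm:rigid}
Assume (\ref{eq:ell}), let $\bs D$ be any data independent of $\bs X$, and let the true $\sigma$ satisfy $\lambda_j>0$ for all $j$. Then every method satisfies
\begin{equation}\label{eq:main}
b_{sum}\ \ge\ \sum_j\lambda_jb_j .
\end{equation}
Equality holds if and only if $\bs\sigma^{sim}$ is almost surely a multiple of $\sigma$.
\end{theorem}

\begin{proof}
Fix $w$. Let $\bs R_w$ be the ratio of the simulated to the true scale of this portfolio. Writing $\|x\|_\rho^2=x^T\rho x$, we have
$$\bs R_j=\bs\sigma_j^{sim}/\sigma_j,\qquad
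\bs R_{sum}=\|\bs\sigma^{sim}\|_\rho/\|\sigma\|_\rho .$$
The distribution function $F_D$ of $w^T\bs Y$ given the data is continuous, strictly increasing and symmetric. Put $\bs U=F_{\bs D}(w^T\bs X)$. The portfolio is solvent at level $\alpha$ exactly if $\bs U\le\alpha$, and $\bs U$ is symmetric about $1/2$. Therefore
$$E|\bs U-\tfrac12|=2\int_{1/2}^1P(\bs U>\alpha)\,d\alpha=\tfrac14-b_w .$$
On the other hand, $2|\bs U-\frac12|=P(|w^T\bs Y|\le|w^T\bs X|\mid\bs D,\bs X)$. Taking expectations and using (\ref{eq:ell}) gives
\begin{equation}\label{eq:b}
b_w=\tfrac12Eg(\bs R_w)-\tfrac14,\qquad g(r)=P(|\bs Z_1|\le r|\bs Z_1'|).
\end{equation}
We have $g(r)=EH(r|\bs Z_1'|)$, where $H$ is the distribution function of $|\bs Z_1|$. By (\ref{eq:ell}), $H$ is strictly increasing and strictly concave on $(0,\infty)$, and hence so is $g$.

The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
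\bs R_{sum}\ge\frac{\sigma^T\rho\,\bs\sigma^{sim}}{\sigma^T\rho\sigma}=\sum_j\lambda_j\bs R_j .
\end{equation}
Thus $g(\bs R_{sum})\ge g(\sum\lambda_j\bs R_j)\ge\sum\lambda_jg(\bs R_j)$, with equality throughout exactly if $\bs R_1=\dots=\bs R_m$. The claim follows from (\ref{eq:b}).
\end{proof}

Concavity arguments have a long history in the Behrens--Fisher problem \cite{mickey}, and (\ref{eq:cs}) for independent variables is also used in \cite{taraldsen}. The idea of refuting calibration through the dispersion of $\bs U$ appears in the work of Gneiting and Ranjan \cite{gneiting} on pooled forecasts. What makes the present argument apply to every method is that (\ref{eq:b}) is linear in $\mathcal P$.

\begin{corollary}\label{cor:no}
Assume (\ref{eq:ell}), and suppose that no two of the laws of $\bs D$ under different $\sigma$ are mutually singular. Then no method is appropriate for all subrisks and for their sum.
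\end{corollary}

\begin{proof}
The set of $\sigma$ with all $\lambda_j>0$ is open. It contains the minimizer of $\frac12\sigma^T\rho\sigma-\sum\log\sigma_j$, at which $\sigma_j(\rho\sigma)_j=1$ for all $j$; this is the construction of equal risk contributions \cite{maillard}. So it contains two vectors which are not proportional.

For an appropriate method, (\ref{eq:main}) is an equality at both vectors. Under each of them, $\mathcal P(\bs D)$ is then almost surely concentrated on the corresponding ray. The two rays are disjoint, so the two laws of $\bs D$ are mutually singular, a contradiction.
\end{proof}

\begin{rem}
\begin{enumerate}
\item The assumption on $\bs D$ holds whenever the observations have a positive joint density. Histories may be correlated and of different lengths.

\item Under that assumption, (\ref{eq:main}) is strict at all $\sigma$ with positive weights, except possibly on one ray. Appropriate subrisks thus force $b_{sum}>0$. An appropriate sum forces $b_j<0$ for some $j$, so that a subrisk is undercapitalized at some level $\alpha>1/2$.

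\item The corollary covers the way in which \cite[Section 4]{fw} treats independent normal subrisks with unknown means. Suppose that the law of $\bs\sigma^{sim}$ depends on the observations only through their residuals from the sample means $\hat\mu_j$, and that
$$\bs\mu_j^{sim}=\hat\mu_j+\bs\sigma_j^{sim}\bs\zeta_j'/\sqrt{n(j)}$$
with an independent standard normal vector $\bs\zeta'$. The variables $\bs X_j-\hat{\bs\mu}_j$ are centred normal, mutually independent and independent of the residuals. Their scales are $\sigma_j\sqrt{1+1/n(j)}$. They are modelled by $\bs Y_j-\hat\mu_j$, which have the same form with $\bs\sigma^{sim}_j$ in place of $\sigma_j$. So Theorem \ref{thm:rigid} and Corollary \ref{cor:no} apply, and the weights $\lambda_j$ are exactly those of \cite{fw}. In particular, no choice of a correction factor computed from the residuals gives an appropriate integrated model.
\end{enumerate}
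\end{rem}

For the rest of this section the subrisks are independent and normal, with known means and $n$ observations each. We measure the error of an integrated model by
$$\mathcal E_n(\sigma)=\varepsilon_{sum}+\sum_j\lambda_j\varepsilon_j,
\qquad\text{and we put}\qquad
c(\sigma)=\frac{1-\sum_j\lambda_j^2}{4\pi}.$$

\begin{theorem}\label{thm:const}
\begin{enumerate}
\item Consider a sequence of methods which is consistent at $\sigma^0$, that is, $\bs\sigma^{sim}\to\sigma^0$ in probability under $\sigma^0$. Then for every neighbourhood $N$ of $\sigma^0$,
$$\liminf_{n\to\infty}\ \sup_{\sigma\in N}\ n\,\mathcal E_n(\sigma)\ \ge\ c(\sigma^0).$$
\item Let $(\bs\sigma_j^{sim})^2=\hat\sigma_j^2/\bs M'$ with one variable $\bs M'\sim\chi^2(n)/n$ for all $j$. This method is consistent and appropriate for each subrisk, and $n\mathcal E_n(\sigma)\to c(\sigma)$ uniformly in $\sigma$.
\item For the inversion method, $n\,b_{sum}\to2c(\sigma)$.
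\end{enumerate}
\end{theorem}

\begin{proof}
For the normal distribution, $g(r)=\frac2\pi\arctan r$. Put $f(t)=\pi^{-1}\arctan\sqrt t$ and
$$\Gamma(t_1,\dots,t_m)=f(\bar t)-\sum_j\lambda_jf(t_j)\ge0,\qquad\bar t=\sum_j\lambda_jt_j .$$
By (\ref{eq:b}),
\begin{equation}\label{eq:gap}
\mathcal E_n\ \ge\ b_{sum}-\sum_j\lambda_jb_j=E\,\Gamma(\bs R_1^2,\dots,\bs R_m^2).
\end{equation}
We have $f''(1)=-1/(4\pi)$. Expanding $f$ about $\bar t$ shows that, for $t$ near $(1,\dots,1)$ and uniformly in $\lambda$,
\begin{equation}\label{eq:taylor}
\Gamma(t)=\frac{1+O(\max_j|t_j-1|)}{8\pi}\sum_{i<j}\lambda_i\lambda_j(t_i-t_j)^2 .
\end{equation}

1. Let $\bs L_j=\log\bs R_j$ and $V(x)=\sum_{i<j}\lambda_i^0\lambda_j^0(x_i-x_j)^2$, where $\lambda^0$ belongs to $\sigma^0$. Fix $\eta\in(0,1)$ and $K>0$, and consider the parameters $\sigma_j=\sigma_j^0\exp(h_j/\sqrt n)$ with $h\in\mathbb R^m$ fixed. By (\ref{eq:gap}) and (\ref{eq:taylor}) there is $\delta>0$ such that, for large $n$,
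$$n\mathcal E_n(\sigma)\ge\frac{1-\eta}{2\pi}
\Big(E\min\{K,V(\sqrt n\bs L)\}-K\,P(\max_j|\bs L_j|>\delta)\Big).$$
The last probability tends to zero by consistency and contiguity.

We use the local asymptotic minimax theorem \cite[Theorem 8.11]{vdv}. In a model which is differentiable in quadratic mean at $\vartheta$, with nonsingular information $J$, all estimators $\bs T_n$ and all losses $\ell\ge0$ with convex symmetric sublevel sets satisfy
$$\sup_{A\text{ finite}}\liminf_n\max_{h\in A}
E_{\vartheta+h/\sqrt n}\,\ell\big(\sqrt n(\bs T_n-\vartheta)-h\big)\ge\int\ell\,dN(0,J^{-1}).$$
Take $\vartheta=\log\sigma^0$, $J=2I$, $\ell=\min\{K,V\}$ and $\bs T_n=\log\bs\sigma^{sim}$. This is an estimator once an independent uniform variable is attached to each observation. Since
$$\int V\,dN(0,\tfrac12I)=\sum_{i<j}\lambda_i^0\lambda_j^0=2\pi c(\sigma^0),$$
the claim follows as $K\to\infty$ and $\eta\to0$.

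2.\ and 3. In both cases $e_j=0$ and $\bs R_j^2=\bs M_j/\bs M_j'$, where $\bs M_j=\hat{\bs\sigma}_j^2/\sigma_j^2$. In case 2, all $\bs M_j'$ equal $\bs M'$. The function $\Gamma$ is bounded, and $E|\bs M_j-1|^3=O(n^{-3/2})$. Hence (\ref{eq:taylor}) gives
$$b_{sum}=\frac1{8\pi}\sum_{i<j}\lambda_i\lambda_j\,
E(\bs M_i-\bs M_i'-\bs M_j+\bs M_j')^2+O(n^{-3/2})$$
uniformly in $\sigma$. The expectation is $4/n$ in case 2 and $8/n$ in case 3.

In case 2 the probability of solvency of the sum is $E\Phi\big(t_{n,\alpha}\sqrt{\sum\lambda_j\bs M_j}\big)$. For $\alpha>1/2$ it is at least $\alpha$, because $x\mapsto\Phi(t_{n,\alpha}\sqrt x)$ is concave. Thus $\mathcal E_n=b_{sum}$.
\end{proof}

The overall capital in part 2 is Hsu's conservative limit; see \cite{mickey}, and \cite{wang} for its optimality in a different sense. Some condition like consistency is needed in part 1. To see this, take a uniform random number $\bs V$ as part of the data, and simulate all volatilities as $1/K$ with probability $\bs V$ and as $K$ otherwise. As $K\to\infty$, the variable $\bs U$ tends to $\frac12+\frac12\bs V\operatorname{sgn}(w^T\bs X)$, which is uniform. This useless method therefore has arbitrarily small errors on compact parameter sets.

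Corollary \ref{cor:no} does not hold for a single confidence level.

\begin{theorem}\label{thm:one}
Let $n\ge4$ and $\alpha\in(1/2,1)$. There is a randomized method, depending on $\alpha$, which is appropriate at level $\alpha$ for all subrisks and their sum.
\end{theorem}

\begin{proof}
We first construct exact capital figures $\bs K_j$ for the subrisks and $\bs K_0$ for the sum such that $\bs K_0>\bs K_j>0$.

Put $k=n-3$. Let $\bs r_j$ be the Euclidean norm of the $j$-th sample and $\bs\xi_j\in\mathbb R^k$ its first $k$ entries. Given $\bs r=r$, the $\bs\xi_j$ are independent, with densities proportional to $(r_j^2-|x|^2)_+^{1/2}$. For $0<a<r_j$, the centred ball of radius $a$ is a superlevel set of the $j$-th density, and it carries strictly more mass than any other ball of that radius (compare \cite{anderson}). Conditioning on the other $\bs\xi_i$ gives
$$P\big(|\textstyle\sum_i\bs\xi_i|\le a\mid r\big)<P\big(|\bs\xi_j|\le a\mid r\big).$$
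Let $\bs V$ be an independent uniform variable. Let $\bs Q_0$ and $\bs Q_j$ be the $\bs V$-quantiles of $|\sum\bs\xi_i|$ and $|\bs\xi_j|$ given $\bs r$. Then $\bs Q_0>\bs Q_j>0$, and both $\bs Q_j^2/\sigma_j^2$ and $\bs Q_0^2/\sum\sigma_i^2$ have the law $\chi^2(k)$. So the capital figures $\bs K_i=t_{k,\alpha}\bs Q_i/\sqrt k$, $0\le i\le m$, are exact.

It remains to realize given numbers $K_0>K_j>0$ as modelled quantiles. For $s\in(0,\infty)^m$ put
$$\psi(s)=\big(\bar\Phi(K_0/|s|),\bar\Phi(K_1/s_1),\dots,\bar\Phi(K_m/s_m)\big).$$
We need a law of $\bs\sigma^{sim}$ with $E\psi(\bs\sigma^{sim})=(p,\dots,p)$, where $p=1-\alpha<1/2$.

Suppose that $(p,\dots,p)$ is not interior to the convex hull of the range of $\psi$. Then some $(a_0,\dots,a_m)\ne0$ satisfies $a^T\psi(s)\ge p\sum_ia_i$ for all $s$. Letting all coordinates of $s$ tend to $0$, and then to $\infty$, gives $\sum_ia_i=0$. Letting all coordinates except $s_j$ tend to $0$ gives
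$$a_0\bar\Phi(K_0/s_j)+a_j\bar\Phi(K_j/s_j)\ge0 .$$
As $s_j\to0$ this yields $a_j\ge0$, because $K_0>K_j$. As $s_j\to\infty$ it yields $a_0+a_j\ge0$, that is, $\sum_{i\ne0,j}a_i\le0$. Since $m\ge2$, we get $a=0$, a contradiction.

By continuity and Carath\'eodory's theorem, $(p,\dots,p)$ is therefore a convex combination of affinely independent points $\psi(s)$ with rational $s$. Choose the first such finite set in a fixed enumeration, and give its points their barycentric weights. This choice is measurable in the data and defines $\mathcal P(D)$.
\end{proof}

\section{Results for normal subrisks with unknown means}\label{sec:unknown}

Now let the subrisks be independent and normal with unknown $(\mu_j,\sigma_j)$, and let $n=\min_jn(j)$. We place no restriction on the joint law of $(\bs\mu^{sim},\bs\sigma^{sim})$. The distance between the simulated and the true parameter is measured by
$$\bs d=\max_j\max\left\{\frac{|\bs\mu_j^{sim}-\mu_j|}{\sigma_j},\
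\Big|\frac{(\bs\sigma_j^{sim})^2}{\sigma_j^2}-1\Big|\right\},\qquad
\delta_p(\theta)=\big(E_\theta\min\{1,\bs d\}^p\big)^{1/p}.$$
The inversion method has $\delta_p=O(n^{-1/2})$ for every $p$.

The simulated means can carry the correlation which (\ref{eq:pair}) requires.

\begin{theorem}\label{thm:upper}
Let $n>m$. There is a method which is appropriate for every portfolio and satisfies $\sup_\theta\delta_p(\theta)\le C(m,p)\,n^{-1/4}$ for all $1\le p<\infty$.
\end{theorem}

\begin{proof}
Take $\bar x$, $S$ and $\bs M'$ as in (\ref{eq:pair}). Let $\ell$ be the smallest eigenvalue of the sample correlation matrix. Almost surely $0<\ell\le1$, and
$$A=(1+1/n)S-\ell\diag(S_{11},\dots,S_{mm})$$
is positive semidefinite. Define
$$(\bs\sigma_j^{sim})^2=\ell S_{jj}/\bs M',\qquad
\bs\mu^{sim}\mid\bs M'\sim N(\bar x,A/\bs M').$$
Then $\bs Y$ has the law (\ref{eq:pair}), so the method is appropriate for every portfolio.

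The law of $\bs d$ does not depend on $\theta$, so let $\mu=0$ and $\sigma_j=1$. For any fixed exponent and large $n$, the variables $\bar{\bs x}_j$, $\bs S_{jj}-1$, $1/\bs M'-1$ and the off-diagonal sample correlations have norms of order $n^{-1/2}$. So has $1-\bs\ell$, which is at most the sum of the absolute values of these correlations. By H\"older's inequality the same holds for $(\bs\sigma_j^{sim})^2-1$ and for $\bs A_{jj}/\bs M'=(1+1/n-\bs\ell)\bs S_{jj}/\bs M'$. Hence $\|\bs\mu_j^{sim}\|_p=O(n^{-1/4})$. Small $n$ are covered by $\delta_p\le1$.
\end{proof}

For the lower bound we need an expansion of the probability of solvency which makes no assumption on the shape of the parameter distribution.

\begin{lemma}\label{lem:exp}
Let $|\bs u|,|\bs\tau|\le1/2$ and $\nu_{ab}=E\bs u^a\bs\tau^b$. Let $F$ be a continuous, strictly increasing distribution function, and suppose that
$$\sup_x\Big|F(x)-E\Phi\Big(\frac{x-\bs u}{\sqrt{1+\bs\tau}}\Big)\Big|\le\kappa,
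\qquad E\max\{|\bs u|,|\bs\tau|\}^4\le\kappa .$$
There is a polynomial $\Pi$ of degree at most $5$, whose coefficients are universal polynomials in the $\nu_{ab}$, such that for every $\alpha=\Phi(z)$
$$\big|\Phi(F^{-1}(\alpha))-\alpha-\varphi(z)\Pi(z)\big|\le C(\alpha)\,\kappa .$$
The odd part of $\Pi$ is
\begin{equation}\label{eq:odd}
\Big(\frac{\nu_{01}}2+\frac{\nu_{20}}2-\nu_{10}^2\Big)z
+\frac{\nu_{02}}8(z^3-3z)+\frac{\nu_{01}^2}4(z-z^3)+\Pi_3(z),
\end{equation}
where the coefficients of $\Pi_3$ are fixed linear combinations of
\begin{equation}\label{eq:mono}
\nu_{03},\quad\nu_{02}\nu_{01},\quad\nu_{01}^3,\quad
\nu_{21},\quad\nu_{20}\nu_{01},\quad\nu_{11}\nu_{10},\quad\nu_{10}^2\nu_{01}.
\end{equation}
\end{lemma}

\begin{proof}
The function $\Phi((x-u)/\sqrt{1+\tau})$ satisfies $\partial_u=-\partial_x$ and $\partial_\tau=\frac12\partial_x^2$. Write $v=\Phi(x)$ and $G(v)=F(x)$. Taylor's formula gives, uniformly in $v$,
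$$G(v)=v+\eta(v)+O(\kappa),\qquad\eta=\eta_1+\eta_2+\eta_3,$$
where
$$\eta_k(v)=\sum_{a+b=k}\frac{(-1)^a\nu_{ab}}{2^b\,a!\,b!}\,\Phi^{(a+2b)}(x).$$
Fix a compact neighbourhood of $\alpha$ in $(0,1)$. There $\eta_k$ and each of its derivatives are $O(\kappa^{k/4})$, by H\"older's inequality. With primes denoting $d/dv$, put
$$\Delta=-\eta_1-\eta_2-\eta_3+\tfrac12(\eta_1^2)'+(\eta_1\eta_2)'-\tfrac16(\eta_1^3)''
\qquad\text{at }v=\alpha .$$
These are the terms up to order three of Lagrange's inversion series. Substitution shows that $\Delta+\eta(\alpha+\Delta)=O(\kappa)$ for small $\kappa$. For small $\kappa$ we also have $|\eta'|\le1/2$ near $\alpha$, and so
$$G(\alpha+\Delta-C\kappa)\le\alpha\le G(\alpha+\Delta+C\kappa).$$
This means $|\Phi(F^{-1}(\alpha))-\alpha-\Delta|\le C\kappa$. If $\kappa$ is not small, this bound is trivial, since $|\nu_{ab}|\le1$.

Each $\eta_k$ is $\varphi(x)$ times a polynomial of degree at most $2k-1$. For a polynomial $q$,
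$$\frac d{dv}\big(\varphi^kq\big)=\varphi^{k-1}\Big(\frac{dq}{dx}-kxq\Big).$$
Hence $\Delta=\varphi(z)\Pi(z)$ with $\deg\Pi\le5$.

The function $\Phi^{(a+2b)}$, $a+b\ge1$, is odd for even $a$ and even for odd $a$, and $d/dv$ reverses parity. In $\Delta$, a product of $k$ factors is differentiated $k-1$ times. So a monomial in the $\nu_{ab}$ contributes only to the odd part of $\Pi$ if its total degree in $\bs u$ is even, and only to the even part otherwise. At order three this gives (\ref{eq:mono}). The other terms of (\ref{eq:odd}) follow from
\begin{align*}
\eta_1&=-\varphi(x)\big(\nu_{10}+\tfrac12\nu_{01}x\big),\qquad
\eta_1'=\nu_{10}x-\tfrac12\nu_{01}(1-x^2),\\
\eta_2&=-\varphi(x)\big(\tfrac12\nu_{20}x+\tfrac12\nu_{11}(x^2-1)+\tfrac18\nu_{02}(x^3-3x)\big).\qedhere
\end{align*}
\end{proof}

We consider two families $W$ of portfolios.
\begin{itemize}
\item[(a)] $m=2$ and $W=\{(1,0),(0,1),(1,1),(1,\beta)\}$ for some $\beta\in(0,1)$. These are the two subrisks and the overall risk, gross and net of a quota share treaty on the second subrisk.
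\item[(b)] $m\ge3$ and $W=\{0,1\}^m\setminus\{0\}$. These are all partial sums.
\end{itemize}

\begin{theorem}\label{thm:lower}
Let $W$ be as in (a) or (b), and let $\alpha_1,\dots,\alpha_6\in(0,1)$ be distinct. There is $c>0$, depending only on these levels and on $\beta$, with the following property. For all sample sizes and every method there is a parameter $\theta$ at which
\begin{equation}\label{eq:lower}
\max_{w\in W}\ \max_{1\le k\le6}|e_w(\alpha_k)|\ +\ \delta_4(\theta)^4\ \ge\ \frac cn .
\end{equation}
\end{theorem}

\begin{proof}
Denote the left side of (\ref{eq:lower}) by $\mathcal R$. In case (b) we keep only three subrisks, including one with the shortest history. The other parameters are held fixed, so their data act as auxiliary random numbers. We may thus assume $m=3$ in that case.

\emph{Step 1: a linear relation between the portfolios.} In case (a), let the numbers $c_w$ be $-(1-\beta)$, $\beta(1-\beta)$, $-\beta$, $1$, in the order listed. In case (b), let $c_w=(-1)^{1+\sum w_j}$, the sign pattern of Popoviciu's inequality. In both cases $\sum_wc_www^T=0$.

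Put $\sigma_w^2=\sum_jw_j^2\sigma_j^2$ and $\gamma_w=c_w\sigma_w^2$. For $u,\tau\in\mathbb R^m$ put
$$u_w=\sum_j\frac{w_j\sigma_j}{\sigma_w}u_j,\qquad
\tau_w=\sum_j\frac{w_j^2\sigma_j^2}{\sigma_w^2}\tau_j,\qquad
s(\tau)=\max_{i,j}|\tau_i-\tau_j| .$$
Then for all $u,\tilde u,\tau$,
\begin{equation}\label{eq:rel}
\sum_w\gamma_w=0,\qquad\sum_w\gamma_w\tau_w=0,\qquad\sum_w\gamma_wu_w\tilde u_w=0 .
\end{equation}
So the quadratic form $\sum_w\gamma_w\tau_w^2$ depends only on the differences $\tau_i-\tau_j$. At $\sigma=(1,\dots,1)$ it equals
$$\frac{\beta(1-\beta)^2}{2(1+\beta^2)}(\tau_1-\tau_2)^2\ \text{ in case (a)},\qquad
\frac16\sum_{i<j}(\tau_i-\tau_j)^2\ \text{ in case (b)}.$$
By continuity there are $c_0>0$ and $h_0\in(0,1]$ such that
\begin{equation}\label{eq:pos}
\sum_w\gamma_w\tau_w^2\ge c_0\,s(\tau)^2\qquad\text{if all }\sigma_j^2\in[1,1+h_0].
\end{equation}
From now on $\sigma$ lies in this range.

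\emph{Step 2: the simulated variance ratios have mean square error $O(\mathcal R)$.} On the event $\{\bs d\le1/4\}$ put
$$\bs u_j=(\bs\mu_j^{sim}-\mu_j)/\sigma_j,\qquad\bs\tau_j=(\bs\sigma_j^{sim}/\sigma_j)^2-1,$$
and put $\bs u=\bs\tau=0$ otherwise. Then $|\bs u_w|,|\bs\tau_w|\le\sqrt3\min\{\bs d,1/4\}$. Let $T=E\,s(\bs\tau)^2$. We claim that
\begin{equation}\label{eq:T}
T\le C\mathcal R .
\end{equation}

Fix the data $D$, and let $F$ be the distribution function of $w^T(\bs Y-\mu)/\sigma_w$. The conditional probability of solvency is $\Phi(F^{-1}(\alpha))$. Lemma \ref{lem:exp} applies to $(\bs u_w,\bs\tau_w)$ with $\kappa=256\,E[\min\{1,\bs d\}^4\mid D]$. Let $\bar\Pi_w$ be the resulting polynomial, averaged over the data. Then $|\bar\Pi_w|\le C\mathcal R$ at the six points $\Phi^{-1}(\alpha_k)$. By interpolation, all coefficients of $\bar\Pi_w$ are $O(\mathcal R)$.

Now evaluate (\ref{eq:odd}) at $z=1$, multiply by $\gamma_w$ and sum over $w$. The terms with $\nu_{01}$, $\nu_{20}$ and $\nu_{10}^2$ cancel by (\ref{eq:rel}), and the term with $\nu_{01}^2$ vanishes. After averaging over the data, the term with $\nu_{02}$ is at most $-c_0T/4$ by (\ref{eq:pos}).

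To bound the terms (\ref{eq:mono}), draw three parameter vectors independently from $\mathcal P(\bs D)$. Averaged over the data, each of these monomials has one of the forms
$$E\big[\bs\tau_w^{(1)}\bs\tau_w^{(k)}\bs\tau_w^{(l)}\big],\qquad
E\big[\bs\tau_w^{(1)}\bs u_w^{(k)}\bs u_w^{(l)}\big],$$
where the superscripts label the draws and may coincide. Replace every $\bs\tau_w$ by the $\bs\tau_1$ of the same draw. Then the sum with weights $\gamma_w$ vanishes by (\ref{eq:rel}). Since $|\tau_w-\tau_1|\le s(\tau)$, H\"older's inequality with exponents $2,4,4$ shows that the replacement changes each expectation by at most $C\sqrt{T\mathcal R}$. Altogether
$$\tfrac14c_0T\le C\mathcal R+C\sqrt{T\mathcal R},$$
which proves (\ref{eq:T}).

\emph{Step 3: a two-point bound.} Let $n(i)=n$, $j\ne i$ and $h=h_0/\sqrt n$. We compare two parameters with $\mu=0$. In the first, all variances are $1$. In the second, $\sigma_i^2=1+h$ and the others are $1$. The Kullback--Leibler divergence of the second law of the data from the first is
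$$\tfrac n2\big(h-\log(1+h)\big)\le nh^2/4\le1/4 .$$
By Pinsker's inequality, their total variation distance is below $1/2$.

The ratio $r=\sigma_i^2/\sigma_j^2$ takes the values $1$ and $1+h$. Put $\hat{\bs r}=(\bs\sigma_i^{sim}/\bs\sigma_j^{sim})^2$. Under one of the two parameters we must have $P(|\hat{\bs r}-r|\ge h/2)\ge1/4$. On $\{\bs d\le1/4\}$,
$$|\hat{\bs r}-r|=\frac{r|\bs\tau_i-\bs\tau_j|}{1+\bs\tau_j}\le3s(\bs\tau).$$
At that parameter, (\ref{eq:T}) therefore gives
$$\tfrac14\le P(\bs d>\tfrac14)+P\big(s(\bs\tau)\ge\tfrac h6\big)
\le256\,\mathcal R+36\,T/h^2\le Cn\mathcal R.\qedhere$$
\end{proof}

Since $\delta_p\ge\delta_4$ for $p\ge4$, the two theorems determine the minimax rate.

\begin{corollary}
Let $W$ be as in (a) or (b), $n>m$ and $4\le p<\infty$. Over the methods which are appropriate for all $w\in W$,
$$c\,n^{-1/4}\ \le\ \inf\ \sup_\theta\ \delta_p(\theta)\ \le\ C\,n^{-1/4},$$
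with positive constants which do not depend on the sample sizes. The same holds if appropriateness is required at only six fixed levels, or if it is required for all portfolios.
\end{corollary}

\begin{rem}
\begin{enumerate}
\item The six levels may all lie above $99\%$. The lower bound concerns a fourth moment. It does not distinguish between typical errors of size $n^{-1/4}$ and gross errors which occur with probability of order $1/n$.

\item With known means, (\ref{eq:lower}) holds already for the subrisks and their sum, with $c$ depending also on $m$. In that case $\bs u=0$, so the last identity in (\ref{eq:rel}) is not needed. The proof applies with $c_j=1$ and $c_{sum}=-1$, for which $\sum_w\gamma_w\tau_w^2=\sum_j\sigma_j^2(\tau_j-\tau_{sum})^2$.
\end{enumerate}
\end{rem}

\begin{rem}\label{rem:three}
With unknown means, (\ref{eq:lower}) fails if $W$ consists only of the subrisks and their sum. So the fourth portfolio in (a) cannot be dropped.

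To see this, let all samples have size $n\ge3$, with the usual unbiased estimates $\hat\mu_j$ and $\hat\sigma_j^2$. Put $\hat\sigma_{sum}^2=\sum\hat\sigma_j^2$ and $\hat\lambda_j=\hat\sigma_j^2/\hat\sigma_{sum}^2$. Take independent $\bs M_j'\sim\chi^2(n-1)/(n-1)$ and simulate independently
$$(\bs\sigma_j^{sim})^2=\Big(1-\frac{2(1-\hat\lambda_j)}n\Big)\frac{\hat\sigma_j^2}{\bs M_j'},\qquad
\bs\mu^{sim}\sim N\Big(\hat\mu,\frac{\hat\sigma_{sum}^2}n\big(3\diag\hat\lambda-2\hat\lambda\hat\lambda^T\big)\Big).$$
Then $\|\bs d\|_p=O(n^{-1/2})$ for every $p$ as $n\to\infty$. Apply Lemma \ref{lem:exp} as in Step 2, truncating at $\bs d=1/(2\sqrt m)$. The truncation occurs with probability $O(n^{-k})$ for every $k$. With $\Lambda=\sum\lambda_j^2$, the averages over the data are, up to $O(n^{-3/2})$,
$$\begin{array}{c|ccccc}
&\nu_{01}&\nu_{20}&\nu_{10}^2&\nu_{02}&\nu_{01}^2\\\hline
\text{subrisk }j&2\lambda_j/n&(4-2\lambda_j)/n&1/n&4/n&2/n\\
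\text{sum}&2\Lambda/n&2/n&1/n&4\Lambda/n&2\Lambda/n
\end{array}$$
In both rows the explicit terms of (\ref{eq:odd}) cancel, and the terms (\ref{eq:mono}) average to $O(n^{-3/2})$. By symmetry $e_w(1-\alpha)=-e_w(\alpha)$, so only the odd part matters. Thus $e_j(\alpha)$ and $e_{sum}(\alpha)$ are $O(n^{-3/2})$ for each $\alpha$, and $\delta_4^4=O(n^{-2})$, uniformly in $\theta$.
\end{rem}

\section{Conclusion}

For models based on a parameter distribution, the answer to the question of Fr\"ohlich and Weng depends on how the means are treated.

For normal subrisks with known means and a known, nonsingular correlation matrix, the answer is negative. The failure observed in \cite{fw} for the inversion method is shared by every method. For independent subrisks with histories of equal length, the asymptotically smallest integrated error of a consistent method is reached by using one $\chi^2$ variable for all subrisks.

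For independent normal subrisks with unknown, freely simulated means and $n>m$, the answer is positive. If one reinsured portfolio of two subrisks, or all partial sums of at least three, must also be covered, the minimax accuracy of the simulated parameters in truncated $L^4$ falls to $n^{-1/4}$.

We have not decided whether the rate $n^{-1/2}$ is compatible with exact appropriateness for the subrisks and their sum alone when the means are unknown. Remark \ref{rem:three} achieves this only up to an error of order $n^{-3/2}$ at each level. Skewed subrisks such as lognormal ones are not covered by our results.

\end{document}
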